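# Sequential Model Averaging Is Consistent Without Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Lan, Ma, Zhao, Wang and Tsai (2018) proved that sequential model averaging (SMA) is consistent, provided that its random weights on irrelevant covariates are uniformly negligible. We remove this assumption. For sparse models with well-conditioned Gaussian designs, SMA is consistent for every sufficiently large number of steps if and only if $\min\{p/n,n/p\}\to0$. When $p/n\to\infty$, the limit of SMA interpolates the data. For sufficiently sparse signals its squared error has exact order $1/\log^2(p/n)$, compared with $1/\log(p/n)$ for basis pursuit. Section 1 describes the problem and earlier work, and Section 2 states the results. Section 3 contains the lemmas, and Section 4 proves the theorems.

## Section 1: Introduction

Consider the model $\mathbf Y=\mathbf X\beta_0+\varepsilon$, where $\mathbf X\in\mathbb R^{n\times p}$ has rows $X_i^\top$ and columns $\mathbf X_j$. SMA starts from $\widehat\beta^0=0$. Given $\widehat\beta^k$, put $r_k=n^{-1/2}(\mathbf Y-\mathbf X\widehat\beta^k)$ and $\rho_{kj}=\mathbf X_j^\top r_k/(\|\mathbf X_j\|\|r_k\|)$. The null model and the $p$ univariate fits to the residual are then averaged with BIC weights:

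$$
w_{kj}=\frac{(1-\rho_{kj}^2)^{-n/2}}{\sqrt n\,p+\sum_l(1-\rho_{kl}^2)^{-n/2}},\qquad
\widehat\beta^{k+1}_j=\widehat\beta^k_j+w_{kj}\frac{\mathbf X_j^\top(\mathbf Y-\mathbf X\widehat\beta^k)}{\|\mathbf X_j\|^2}. \tag{1}
$$

If $r_k=0$, we set $\rho_k=0$. If some $|\rho_{kj}|=1$, the first such $j$ receives all the weight.

Theorem 5 of Lan et al. (2018) states that $\|\widehat\beta^K-\beta_0\|\to_p0$ as $\min\{K,n\}\to\infty$. It gives no rate. It also relies on a condition on the output of the algorithm, which enters display (0.16) of their supplement as

$$
|\mathcal M_n^c|\,K^2\sup_{k\ge1}\sum_{j\notin\mathcal M_n}w_{kj}^2\to0, \tag{2}
$$

where $\mathcal M_n$ is the set of relevant covariates. By the Cauchy–Schwarz inequality, (2) forces the total weight placed outside $\mathcal M_n$ after the first step to vanish. It thus excludes by assumption the use of irrelevant covariates to fit the noise. We determine what happens without it.

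SMA is related to $L_2$-boosting, for which Bühlmann (2006) and Luo, Spindler and Kück (2016) obtained consistency and rates under early stopping. Consistency without stopping is a form of benign overfitting (Bartlett et al., 2020). The closest result of that kind is due to Wang, Donhauser and Yang (2022). For independent Gaussian covariates, Gaussian errors and $n\log^2n\lesssim p\le\exp(cn^{1/5})$, they showed that basis pursuit has squared error asymptotic to $\sigma^2/\log(p/n)$. Su, Li and Liu (2026) use basis pursuit to describe the limit of boosting and find the same order.

Interpolators designed or tuned for the purpose can attain faster rates (Muthukumar et al., 2020; Donhauser et al., 2022). None of these results covers (1), whose limit is specified by a recursion and not by an optimization problem.

## Section 2: Main Results

Write

$$
L=\log(np),\quad \lambda=(L/n)^{1/2},\quad \Lambda=L/\log n,\quad B=\max\{1,\|\beta_0\|_1\},\quad \omega=(B\lambda)^{1/2}.
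$$

We use the following conditions, in which $\kappa$ is a fixed constant.

**(A1)** The $X_i$ are i.i.d. with mean zero and covariance $\Sigma$. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[\kappa^{-1},\kappa]$. The vector $\Sigma^{-1/2}X_i$ has sub-Gaussian norm at most $\kappa$.

**(A2)** The errors are independent of $\mathbf X$ and i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. In addition, $\|\beta_0\|\le\kappa$ and $\omega\to0$.

**(A3)** The $X_i$ are Gaussian, and $\Lambda^2\omega\to0$.

Suppose that $\beta_0$ has $s_0$ nonzero entries and $p$ is at most polynomial in $n$. Then the growth requirements hold whenever $s_0\log n=o(n)$. If $B$ is bounded, (A3) allows $\log p=O(n^{1/9})$.

**Theorem 1.** *Assume (A1)–(A3) and $p/n\to\infty$. For every $\alpha>0$ there is a constant $C$ such that, for all large $n$, with probability at least $1-\alpha$,*

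$$
\|\widehat\beta^K-\beta_0\|^2\le C\Big\{\Big(\frac{B^2}{K}\Big)^{1/3}+\Lambda\omega+\frac1{\log^2(p/n)}\Big\}\quad\text{for all }1\le K\le\infty. \tag{3}
$$

*Here $\widehat\beta^\infty=\lim_K\widehat\beta^K$ exists and satisfies $\mathbf X\widehat\beta^\infty=\mathbf Y$.*

The bound is simultaneous in $K$. Hence every stopping rule $\widehat K$ with $\widehat K/B^2\to_p\infty$ is consistent, however late it stops. The last term of (3) cannot be improved.

**Theorem 2.** *Under the conditions of Theorem 1, suppose that $\Lambda\omega\log^2(p/n)=O(1)$. Then $\log^2(p/n)\|\widehat\beta^\infty-\beta_0\|^2$ and its reciprocal are both $O_p(1)$.*

For polynomial $p$, the extra condition holds if $s_0=O(n/\log^9n)$. Where both Theorem 2 and the result of Wang et al. (2022) apply, SMA improves on basis pursuit by a factor of order $\log(p/n)$. Theorem 2 also permits correlated covariates, errors with only two moments, and arbitrarily slow divergence of $p/n$.

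The next result identifies when the conclusion of Lan et al. holds without (2).

**Theorem 3.** *Assume (A1)–(A3). Then $\|\widehat\beta^K-\beta_0\|\to_p0$ for every integer sequence $K=K_n$ with $K/B^2\to\infty$ if and only if $\min\{p/n,n/p\}\to0$.*

For bounded $B$, the requirement on $K$ is simply $K\to\infty$. The necessity part reflects the known failure of least squares and interpolation when $p\asymp n$ (see Muthukumar et al., 2020). The new part is sufficiency.

Condition (A3) restricts the design and the dimension more than Lan et al. do. Without it, (2) can still be greatly weakened.

**Theorem 4.** *Assume (A1)–(A2). Let $\mathcal M_n\subset\{1,\dots,p\}$ and $K=K_n\ge1$ be arbitrary, and put $\mathcal W=\sum_{k<K}\sum_{j\notin\mathcal M_n}w_{kj}$. If $\mu=\lambda^2(|\mathcal M_n|+\mathcal W)\to_p0$, then*

$$
\|\widehat\beta^K-\beta_0\|^2=O_p\{(B^2/K)^{1/3}+\omega+\mu\}.
$$

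Condition (2) gives $\mathcal W\le1+o_p(1)$. Theorem 4 needs only $\mathcal W=o_p(n/L)$, which is automatic when $K=o(n/L)$.

By (A1), all four theorems hold equally for the excess prediction risk. We do not claim that the signal terms $(B^2/K)^{1/3}$ and $\Lambda\omega$ are optimal.

## Section 3: Useful Lemmas

By scale equivariance we take $\sigma=1$. Fix an arbitrary $\alpha>0$. "With high probability" means with probability at least $1-\alpha$ for all large $n$. We use finitely many such events, and work on each one once it has been introduced. Constants $c,C>0$ may depend on $\alpha$ and on the constants in the assumptions, but not on $n$ or the step number.

Let $D=\operatorname{diag}(\|\mathbf X_j\|/\sqrt n)$, so that $\widetilde{\mathbf X}=n^{-1/2}\mathbf XD^{-1}$ has unit columns $\widetilde{\mathbf X}_j$. Put $\widetilde\varepsilon=\varepsilon/\sqrt n$ and $\theta_*=\varepsilon/\|\varepsilon\|$ (any fixed unit vector if $\varepsilon=0$). Set $u(x)=(1-x^2)^{-n/2}$, $A=\sqrt n\,p$ and $\delta=n^{-1/4}$. For each step, define

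$$
\begin{gathered}
\Delta_k=D(\beta_0-\widehat\beta^k),\qquad a_k=\|\widetilde{\mathbf X}\Delta_k\|^2,\qquad R_k=\|r_k\|,\qquad\theta_k=r_k/R_k,\\
Z_k=\sum_ju(\rho_{kj}),\qquad W_k=\sum_jw_{kj},\qquad S_k=\sum_jw_{kj}\rho_{kj}^2,\\
d_k=\Delta_k-\Delta_{k+1}=R_k(w_{kj}\rho_{kj})_{j\le p},\qquad \ell_k=\|d_k\|_1.
\end{gathered}
$$

Thus $r_k=\widetilde\varepsilon+\widetilde{\mathbf X}\Delta_k$ and $r_{k+1}=r_k-\widetilde{\mathbf X}d_k$.

We quote two inequalities. First, let $G$ have $m$ independent isotropic rows of bounded sub-Gaussian norm, let $\mathcal T$ be a bounded set, and let $g_0$ be a standard normal vector. Liaw et al. (2017) proved that

$$
E\sup_{h\in\mathcal T}\big|\|Gh\|-\sqrt m\|h\|\big|\le C\,E\sup_{h\in\mathcal T}|\langle g_0,h\rangle|. \tag{4}
$$

Second, under (A1) and (A3) the columns of $\mathbf X$ are jointly Gaussian with covariance $\Sigma\otimes I_n\le\kappa I$. Theorem 1(i) of Chen, Dafnis and Paouris (2015) then gives, for measurable $f\ge0$,

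$$
E\prod_jf(\mathbf X_j)\le\prod_j\{Ef(\mathbf X_j)^\kappa\}^{1/\kappa}. \tag{5}
$$

Under (A1)–(A2), the following standard bounds hold with high probability:

$$
\begin{gathered}
\|\widetilde\varepsilon\|=1+o(1),\quad a_0+R_0\le C,\quad \max_j|D_{jj}-1|+\|\widetilde{\mathbf X}^\top\widetilde\varepsilon\|_\infty\le C\lambda,\\
\|\mathbf X\|_{\rm op}^2\le C(n+p),\qquad \|h\|\le C(\|\widetilde{\mathbf X}h\|+\lambda\|h\|_1)\ \text{ for all }h.
\end{gathered} \tag{6}
$$

The first line follows from the law of large numbers and the Markov, Bernstein and Hoeffding inequalities. The second follows from (4), applied to the images of the $\ell_2$ and $\ell_1$ balls under $\Sigma^{1/2}$. Consequently,

$$
\|\widehat\beta^k-\beta_0\|^2\le C(a_k+\lambda^2\|\Delta_k\|_1^2),\qquad
\big|R_k^2-\|\widetilde\varepsilon\|^2-a_k\big|\le C\lambda\|\Delta_k\|_1. \tag{7}
$$

Condition (A3) gives $\Lambda^4\lambda\to0$, and so, for large $n$,

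$$
L\le n^{1/8},\qquad L^2/\sqrt n\le\delta\le\omega. \tag{8}
$$

We now state six lemmas. Lemma 1 refines the calculation behind Theorem 2 of Lan et al. (2018). Lemma 2 adapts the analysis of the pure greedy algorithm by DeVore and Temlyakov (1996). Lemmas 3 and 4 show that the null model takes almost all the weight before much noise has been fitted, and keeps it afterwards. The proof of Lemma 3 combines Maurey's randomization (Pisier, 1981) with a PAC-Bayesian change of measure (Catoni, 2007).

**Lemma 1.** *For every $k$,*

$$
\|\widetilde{\mathbf X}d_k\|^2\le\ell_k^2\le W_kR_k^2S_k,\qquad R_k^2-R_{k+1}^2=2R_k^2S_k-\|\widetilde{\mathbf X}d_k\|^2, \tag{9}
$$

$$
(1-W_k/2)R_kS_k\le R_k-R_{k+1}\le R_kS_k, \tag{10}
$$

$$
a_k-a_{k+1}\ge R_k^2S_k-2\langle\widetilde\varepsilon,\widetilde{\mathbf X}d_k\rangle. \tag{11}
$$

*Moreover, $\widehat\beta^k$ converges to a least squares solution as $k\to\infty$.*

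**Lemma 2.** *Under (A1)–(A2) and on the event (6), there is a finite $k_1$ such that $\lambda\|\Delta_k\|_1\le C\omega$ for $k\le k_1$, $a_k\le C(B^2/k)^{1/3}$ for $1\le k<k_1$, and $a_{k_1}\le C\omega$.*

**Lemma 3.** *Assume (A1)–(A3), and let $k_2=\inf\{k\ge k_1:Z_k\le\delta A\}$. With high probability, $k_2<\infty$ and $a_k+\lambda\|\Delta_k\|_1\le C\Lambda\omega$ for $k_1\le k\le k_2$.*

**Lemma 4.** *On the event of Lemma 3, $r_k\ne0$, $W_k\le2\delta$ and $\|\rho_k\|_\infty\le2\lambda$ for all $k\ge k_2$.*

The last two lemmas control the fitting of the noise, under the conditions of Theorem 1. Put $q=p/n$ and $H=\log q$. Let $t>1$ solve $e^{t^2/2}=tq$, so that $t^2\sim2H$. Write $[x]_a$ for $x$ clipped to $[-a,a]$, and define

$$
\psi(x)=xe^{x^2/2},\qquad\psi_a(x)=\psi([x]_a),\qquad M_a=(2/\pi)^{1/2}p\,(a^3/3+a),\qquad M=M_t.
$$

Functions act on vectors coordinatewise. Direct integration gives $M_a=pE\{g\psi_a(g)\}$ for $g\sim N(0,1)$. Finally, set

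$$
z_*=\mathbf X^\top\theta_*,\quad y=[z_*]_t,\quad\zeta=z_*-y,\quad P=I-\theta_*\theta_*^\top,\quad
\mathcal D(x)=\langle\psi(x)-\psi(y),x-y\rangle\ge0.
$$

Treating the largest noise correlations in Euclidean norm is in the spirit of Bellec, Lecué and Tsybakov (2018). The use of Gaussian widths for interpolators follows Koehler et al. (2021).

**Lemma 5.** *With high probability, $\|\zeta\|\le C\sqrt n/H$ and $\langle\psi(y),z_*\rangle\le1.01M$. Moreover, for all unit vectors $\theta$, the vector $z=\mathbf X^\top\theta$ satisfies*

$$
\langle\psi(z),z\rangle\ge M/2,\qquad\langle\psi(z),z-y\rangle\ge\mathcal D(z)/5-CM/H^2. \tag{12}
$$

**Lemma 6.** *Let $\tau\in[1/H,1]$ be nonrandom, and put $\mathcal Q(x)=\mathcal D(x)/\tau+\tau\langle\psi(x),x\rangle+\tau M$. With high probability, every finite sum $h=\sqrt n\sum_k\eta_k\psi(z_k)+h'$ with $\eta_k\ge0$ and $\|z_k\|_\infty\le3\sqrt L$ satisfies*

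$$
\|h\|\le C\Big\{n^{-1/2}\|P\mathbf Xh\|+\sum_k\eta_k\mathcal Q(z_k)+\lambda\|h'\|_1\Big\},
$$

*where $C$ does not depend on $\tau$.*

**Proof of Lemma 1.** The inequalities in (9) are the triangle and Cauchy–Schwarz inequalities. Since $\langle\widetilde{\mathbf X}d_k,r_k\rangle=R_k^2S_k$, expanding squares gives the identity in (9), and also (11). For (10), use $R_k-R_{k+1}\ge(R_k^2-R_{k+1}^2)/(2R_k)$ and $R_{k+1}\ge\langle r_{k+1},\theta_k\rangle$.

Let $P_X$ be the projection onto the column space of $\mathbf X$. The largest of the $w_{kj}$ is at least $1/(A+p)$, so

$$
\|P_Xr_k\|^2-\|P_Xr_{k+1}\|^2\ge R_k^2S_k\ge\|\widetilde{\mathbf X}^\top r_k\|_\infty^2/(A+p)\ge c(\mathbf X)\|P_Xr_k\|^2
$$

for some $c(\mathbf X)>0$. Hence $\|P_Xr_k\|$ decays geometrically. As $\ell_k\le\|P_Xr_k\|$, the iterates converge, and their limit solves the normal equations. ∎

**Proof of Lemma 2.** Let $\bar\rho=\|\rho_k\|_\infty$, and suppose that $\bar\rho>2\lambda$. As a function of $x^2$, $\log u$ has slope at least $n/2$. Thus $u(x)/u(\bar\rho)\le(np)^{-2}$ for $|x|\le\bar\rho-2\lambda$. The null model and the indices with $|\rho_{kj}|\le\bar\rho-2\lambda$ therefore have total weight at most $2/n$. It follows that $\ell_k\ge R_k(\bar\rho-3\lambda)$, which also holds trivially when $\bar\rho\le2\lambda$.

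Put $B_k=2B+\sum_{i<k}\ell_i\ge\|\Delta_k\|_1$, and note that $a_k=\langle\Delta_k,\widetilde{\mathbf X}^\top(r_k-\widetilde\varepsilon)\rangle$. By (6), (9) and (11), there is a constant $C_1$ such that

$$
a_k\le B_k(\ell_k+C_1\lambda),\qquad a_k-a_{k+1}\ge\ell_k(\ell_k-C_1\lambda). \tag{13}
$$

Hence $a_{k+1}\le a_k(1-\ell_k/B_k)+2C_1\lambda\ell_k$. Multiplying by $B_{k+1}=B_k+\ell_k$ gives $a_{k+1}B_{k+1}\le a_kB_k+2C_1\lambda(B_{k+1}^2-B_k^2)$. Therefore $a_kB_k\le a_0B_0+2C_1\lambda B_k^2$ for all $k$.

Let $k_1$ be the first $k$ with $a_k\le4C_1\lambda B_k$. For $k<k_1$ we obtain

$$
4C_1\lambda B_k^2<a_kB_k\le2a_0B_0\le CB,
$$

so $\lambda B_k\le C\omega$. By (13), $\ell_k\ge3C_1\lambda$ for these $k$, and so $k_1$ is finite. Since $\ell_k\le R_0$ and $\lambda B_0\le2\omega$, we also have $\lambda B_{k_1}\le C\omega$, and hence $a_{k_1}\le C\omega$.

Finally, (13) gives $a_k-a_{k+1}\ge3a_k^2/(8B_k^2)$ for $k<k_1$. The numbers $v_k=a_k/B_k^2$ thus satisfy $v_{k+1}\le v_k-3v_k^2/8$, whence $v_k\le8/(3k)$. Therefore $a_k^3=(a_kB_k)^2v_k\le CB^2/k$. ∎

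**Proof of Lemma 3.** We first bound the noise explained by a random list of covariates, and then draw that list from the SMA weights.

STEP I. Put $m_0=\lceil\omega/\lambda^2\rceil$ and $\pi_0=\delta/\sqrt L$, so that $m_0L\le2n\omega$. For $N\ge1$, let $\Pi_N$ be the law of a list $I$ of $m_0+N$ independent indices. The first $m_0$ are uniform on $\{1,\dots,p\}$. Each remaining index equals $0$ with probability $1-\pi_0$ and is otherwise uniform. Let $f(I)$ be the squared norm of the projection of $\theta_*$ onto the span of the listed columns, where the index $0$ contributes no column.

For fixed $I$, this span is a uniformly distributed subspace independent of $\theta_*$. Let $m$ be its dimension. Multiplying $f(I)$ by an independent $\chi^2_n$ variable yields a $\chi^2_m$ variable, so Jensen's inequality gives $E\exp\{(1-L^{-1})nf(I)/2\}\le L^{m/2}$. The $\Pi_N$-average of this bound is at most $L^{m_0/2}e^{\delta N}$.

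By Markov's inequality and a union bound, with probability at least $1-(n\delta)^{-1}$,

$$
E_{\Pi_N}\exp\{(1-L^{-1})nf/2\}\le nL^{m_0/2}e^{2\delta N}\quad\text{for all }N.
$$

Recall that $E_{\Pi'}F\le\mathrm{KL}(\Pi'\|\Pi)+\log E_\Pi e^F$ for any laws $\Pi,\Pi'$ on a finite set. Thus, for every $N$ and every possibly data-dependent law $\Pi'$,

$$
(1-L^{-1})\,nE_{\Pi'}f/2\le\mathrm{KL}(\Pi'\|\Pi_N)+2\delta N+Cn\omega. \tag{14}
$$

STEP II. Take a finite $k$ with $k_1<k\le k_2$. Put $N=k-k_1$, $T_k=\sum_iS_i$ and $U_k=\sum_iW_i$, where the sums run over $k_1\le i<k$. Each of these $W_i$ is at least $\delta/2$, so $\delta N\le2U_k$.

With the data fixed, define $\Pi'$ by drawing the indices independently, and attach a vector to each index:

- Each of the first $m_0$ indices equals $j$ with probability $|\Delta_{k_1,j}|/\|\Delta_{k_1}\|_1$, and carries the vector $\operatorname{sign}(\Delta_{k_1,j})\|\Delta_{k_1}\|_1\widetilde{\mathbf X}_j/m_0$. If $\Delta_{k_1}=0$, it is uniform and carries zero.
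- The index for step $i$ equals $j$ with probability $w_{ij}$, and carries $-R_i\rho_{ij}\widetilde{\mathbf X}_j$. Otherwise it equals $0$ and carries zero.

Let $\widehat r$ be $\widetilde\varepsilon$ plus the sum of these vectors. Then $E_{\Pi'}\widehat r=r_k$ and $\|\widehat r\|^2\ge\|\widetilde\varepsilon\|^2(1-f)$. Adding variances and using (9) and Lemma 2, we get

$$
E_{\Pi'}\|\widehat r\|^2\le R_k^2+\frac{\|\Delta_{k_1}\|_1^2}{m_0}+\sum_i\big(R_i^2S_i-\|\widetilde{\mathbf X}d_i\|^2\big)\le R_{k_1}^2-\sum_iR_i^2S_i+C\omega.
$$

By (7), $R_{k_1}^2=\|\widetilde\varepsilon\|^2+O(\omega)$. By (10), $R_i^2\ge R_{k_1}^2(1-2T_{k-1})$. Hence

$$
E_{\Pi'}f\ge(1-C\omega-2T_{k-1})T_k-C\omega. \tag{15}
$$

Next, $Aw_{ij}\le\min\{u(\rho_{ij}),A\}$. Considering $\rho_{ij}^2\le2\lambda^2$ and $\rho_{ij}^2>2\lambda^2$ separately, and using $n\lambda^4\to0$, we find

$$
\log(Aw_{ij})\le\min\{n\rho_{ij}^2/2+1,\ L\}.
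$$

By (8), $\pi_0\sqrt n\ge n^{3/16}$. Step $i$ therefore contributes at most $\sum_jw_{ij}\log(Aw_{ij})-(3/16)W_i\log n+\delta$ to the divergence. The first $m_0$ indices contribute at most $m_0L$. For large $n$, this gives

$$
\mathrm{KL}(\Pi'\|\Pi_N)+2\delta N\le2n\omega+\min\{nT_k/2-U_k\log n/6,\ U_kL\}.
$$

Bound the minimum by the convex combination that puts weight $\nu=1/(12\Lambda)$ on its second term. Together with (14) and (15), this yields

$$
(\nu-L^{-1}-C\omega-2T_{k-1})\,nT_k/2+U_k\log n/15\le Cn\omega.
$$

Note that $L^{-1}+\omega=o(\nu)$. If $T_{k-1}\le\nu/8$, we conclude that

$$
T_k+\lambda^2U_k\le C\Lambda\omega. \tag{16}
$$

Since $\Lambda^2\omega\to0$, (16) in turn gives $T_k\le\nu/8$. Induction from $T_{k_1}=0$ proves (16) for all finite $k\le k_2$.

As $\delta N\le2U_k$, it follows that $k_2<\infty$. By (9), $\lambda\sum_i\ell_i\le\lambda R_0(U_kT_k)^{1/2}\le C\Lambda\omega$, which bounds $\lambda\|\Delta_k\|_1$. The bound on $a_k$ follows from (7) and $R_k\le R_{k_1}$. ∎

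**Proof of Lemma 4.** Define $\Phi(\theta)=\sum_j\{1-(\widetilde{\mathbf X}_j^\top\theta)^2\}^{1-n/2}$. By Lemma 3 and (7), $R_{k_2}=1+o(1)$. Also, $\Phi(\theta_{k_2})\le Z_{k_2}\le\delta A$.

Suppose that $r_k\neq0$ and $\Phi(\theta_k)\le\delta A$. Each summand is then at most $np$, so $\|\rho_k\|_\infty\le2\lambda$. Hence $Z_k\le2\delta A$ and $W_k\le2\delta$. By induction, it suffices to show that $r_{k+1}\ne0$ and $\Phi(\theta_{k+1})\le\Phi(\theta_k)$.

Put $G=\sum_jw_{kj}\rho_{kj}\widetilde{\mathbf X}_j$ and $v=(G-S_k\theta_k)/(1-S_k)$. Since $S_k\le1/2$, we have $v\perp\theta_k$, $\|v\|\le8\delta\lambda$, $\langle G,v\rangle\ge\|v\|^2/2$ and

$$
r_{k+1}=R_k(1-S_k)(\theta_k-v)\ne0,\qquad\nabla\Phi(\theta_k)=(n-2)(A+Z_k)G.
$$

On the segment from $\theta_k$ to $\theta_k-v$, all inner products with the $\widetilde{\mathbf X}_j$ are at most $3\lambda$ in absolute value, and each $\log u$ changes by $O(\delta L)=o(1)$. In this range $\{xu(x)\}'\le CLu(x)$. Taylor's theorem therefore gives

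$$
\Phi(\theta_k-v)-\Phi(\theta_k)\le(n-2)\|v\|^2(-A/2+CLZ_k)\le0.
$$

Since $\|\theta_k-v\|\ge1$, normalizing this vector cannot increase $\Phi$. ∎

**Proof of Lemma 5.** STEP I. Given $\varepsilon$, the vector $z_*\sim N(0,\Sigma)$ is independent of $P\mathbf X$. Normal tail integrals and $e^{t^2/2}=tq$ give

$$
E\|\zeta\|^2\le\frac{Cn}{t^4},\quad E\|\zeta\|_1\le Cn,\quad E\sum_je^{y_j^2/2}\le Cpt,\quad nE\|\psi(y)\|^2\le Cp^2t^2\le\frac{CM^2}{H^2}. \tag{17}
$$

Moreover, $E\|P\mathbf X\psi(y)\|^2\le\kappa nE\|\psi(y)\|^2$. By Markov's inequality, with high probability,

$$
\|\zeta\|\le C\sqrt n/H,\qquad\|\zeta\|_1\le Cn,\qquad\|P\mathbf X\psi(y)\|\le CM/H. \tag{18}
$$

STEP II. Let $s=0.9t$ and $a\in\{s,t\}$. For fixed unit vectors $\theta,v$, put $\xi_j=\psi_a(\theta^\top\mathbf X_j)\,v^\top\mathbf X_j$. Then $E\sum_j\xi_j=M_a\langle\theta,v\rangle$. Because $|\psi_a(x)|e^{-x^2/2}\le te^{-(|x|-t)_+}$, we have, for integers $m\ge2$ and $g\sim N(0,1)$,

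$$
pE|\xi_j|^m\le p\,\psi(a)^{m-1}\int te^{-(|x|-t)_+}E(|x|+|g|)^m\,dx\le m!\,b^{m-1}M,\qquad b=Ct\psi(a).
$$

Thus $\sum_j\log Ee^{x(\xi_j-E\xi_j)}\le2x^2bM$ for $|x|\le1/(2b)$. By (5) and Chernoff's bound,

$$
\Pr\Big\{\Big|\sum_j(\xi_j-E\xi_j)\Big|>\gamma M\Big\}\le2\exp\{-\gamma^2M/(8\kappa b)\},\qquad0<\gamma\le1. \tag{19}
$$

For $a=t$ we have $M/b\ge cn$. Taking $\theta=v=\theta_*$, conditionally on $\varepsilon$, proves that $\langle\psi(y),z_*\rangle\le1.01M$.

For $a=s$ and large $n$, we have $\psi(s)\le\psi'(s)\le q^{0.82}$, so $M/b\ge cnq^{0.18}$. Apply (19) with $\gamma=1/(4H^2)$, with $\theta$ in a $q^{-1}$-net of the sphere and $v$ in a $1/2$-net. There are only $e^{O(nH)}$ such pairs. By (6), the map $\theta\mapsto\mathbf X\psi_s(\mathbf X^\top\theta)-M_s\theta$ has Lipschitz constant at most $Cpq^{0.82}$. Since $pq^{-0.18}=o(M/H^2)$, we conclude that, with high probability,

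$$
\sup_{\|\theta\|=1}\|\mathbf X\psi_s(\mathbf X^\top\theta)-M_s\theta\|\le M/H^2. \tag{20}
$$

STEP III. Since $M_s\ge0.729M$ and $\langle\psi(z),z\rangle\ge\langle\psi_s(z),z\rangle$, (20) gives the first part of (12).

Put $\chi=1-\langle\theta,\theta_*\rangle=\|\theta-\theta_*\|^2/2$. The function $\psi-\psi_s$ is nondecreasing, and $\psi_s(y)=\psi_s(z_*)$. By (18) and (20),

$$
\mathcal D(z)\ge\langle\psi_s(z)-\psi_s(z_*),z-z_*\rangle-2\psi(s)\|\zeta\|_1\ge1.4M\chi-5M/H^2.
$$

On the other hand, $\langle\psi(y),\zeta\rangle\ge0$ and $\mathbf X\psi(y)=\langle\psi(y),z_*\rangle\theta_*+P\mathbf X\psi(y)$. Hence

$$
\langle\psi(y),y-z\rangle\le\langle\mathbf X\psi(y),\theta_*-\theta\rangle\le1.01M\chi+CM\sqrt\chi/H\le1.1M\chi+CM/H^2.
$$

The last expression is at most $(11/14)\mathcal D(z)+CM/H^2$. The second part of (12) now follows from the identity $\langle\psi(z),z-y\rangle=\mathcal D(z)-\langle\psi(y),y-z\rangle$. ∎

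**Proof of Lemma 6.** STEP I. For real numbers $x,w,\gamma$, put $F=|\psi(x)-\psi(w)|$. We claim that

$$
|\gamma|F\le2F|x-w|/\tau+2\tau x\psi(x)+\tau\gamma^2\psi'\big(\sqrt{w^2+\gamma^2/4}\big). \tag{21}
$$

We may assume that the left side exceeds the sum of the first two terms on the right. Then $|x-w|\le\tau|\gamma|/2$. If $|x|>|w|$, then $F\le2|\psi(x)|$, so $|\gamma|\ge2|x-w|/\tau+\tau|x|$. This implies

$$
\gamma^2\ge8|x||x-w|\ge4(x^2-w^2).
$$

In all cases, therefore, $\max\{x^2,w^2\}\le w^2+\gamma^2/4$. As $\psi'(x)=(1+x^2)e^{x^2/2}$ increases with $|x|$, the mean value theorem proves (21).

STEP II. Let $g\sim N(0,\Sigma)$ be independent of the data. Summing (21) over coordinates, with $w=y_j$ and $\gamma=g_j$, gives, for all $x\in\mathbb R^p$,

$$
|\langle g,\psi(x)\rangle|\le2\mathcal Q(x)+|\langle g,\psi(y)\rangle|+\tau\sum_jg_j^2\psi'\big(\sqrt{y_j^2+g_j^2/4}\big).
$$

The last two terms do not involve $x$. By (17), their total expectation is at most $CM/H+C\tau pt^3\le C\tau M$. Since $\mathcal Q\ge\tau M$, we obtain $E\sup_x|\langle g,\psi(x)\rangle|/\mathcal Q(x)\le C$.

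Let $\mathcal T$ be the convex hull of the $\ell_1$ ball of radius $1/\lambda$ and the vectors $\sqrt n\,\psi(x)/\mathcal Q(x)$ with $\|x\|_\infty\le3\sqrt L$. As $E\|g\|_\infty\le C\sqrt L$, we have $E\sup_{h\in\mathcal T}|\langle g,h\rangle|\le C\sqrt n$.

Given $\varepsilon$ and $z_*$, the set $\mathcal T$ is fixed and bounded. In an orthonormal basis of $\theta_*^\perp$, the matrix $P\mathbf X\Sigma^{-1/2}$ is then standard Gaussian with $n-1$ rows. By (4) and Markov's inequality, with high probability,

$$
\|h\|\le C(n^{-1/2}\|P\mathbf Xh\|+1)\quad\text{for all }h\in\mathcal T.
$$

Any nonzero $h$ as in the lemma belongs to $\mathcal T$ after division by $\sum_k\eta_k\mathcal Q(z_k)+\lambda\|h'\|_1$. The result follows by homogeneity. ∎

## Section 4: Proofs of Theorems 1–4

**Proof of Theorem 1.** The matrix $\mathbf X$ has rank $n$ almost surely, so Lemma 1 shows that $\widehat\beta^\infty$ exists and interpolates. For $K\le k_2$, (3) follows from (7) and Lemmas 2 and 3. We treat $K>k_2$ in three steps. Sums run over $k_2\le k<K$ unless otherwise indicated.

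STEP I. For $k\ge k_2$, put $z_k=\mathbf X^\top\theta_k=\sqrt nD\rho_k$ and $\eta_k=R_k/\{n(A+Z_k)\}$. By Lemma 4 and (6), $\|z_k\|_\infty\le3\sqrt L$ and $\log u(\rho_{kj})=z_{kj}^2/2+O(L\lambda)$, where $L\lambda\to0$. Uniformly in $k$ and $j$, therefore,

$$
\widehat\beta_j^{k+1}-\widehat\beta_j^k=\sqrt n\,\eta_k\psi(z_{kj})\{1+O(L\lambda)\},\qquad R_kS_k=\eta_k\langle\psi(z_k),z_k\rangle\{1+O(L\lambda)\}. \tag{22}
$$

Since $R_k\to0$, (10) shows that $\sum_{k\ge k_2}R_kS_k$ lies between $R_{k_2}$ and $2R_{k_2}$, and $R_{k_2}=1+o(1)$. Using also (12) and $|\psi(x)|\le x\psi(x)+2$, we obtain

$$
\frac12\le\sum_{k\ge k_2}\eta_k\langle\psi(z_k),z_k\rangle\le3,\qquad M\sum_{k\ge k_2}\eta_k\le6,\qquad\sum_{k\ge k_2}\eta_k\|\psi(z_k)\|_1\le C. \tag{23}
$$

Let $h_K=\widehat\beta^K-\beta_0$. By Lemma 3, (8), (22) and (23),

$$
h_K=\sqrt n\sum_k\eta_k\psi(z_k)+h_K',\qquad\lambda\|h_K'\|_1\le C\Lambda\omega+CL^2/\sqrt n\le C\Lambda\omega. \tag{24}
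$$

STEP II. Define $V_k=R_k-\langle r_k,\theta_*\rangle\ge0$. Then $\|Pr_k\|^2=V_k(R_k+\langle r_k,\theta_*\rangle)$, so $\|Pr_k\|^2\le CV_k$. Since $\|r_{k_2}-\widetilde\varepsilon\|^2=a_{k_2}\le C\Lambda\omega$, the same identity gives $V_{k_2}\le C\Lambda\omega$.

By (10) and Lemma 4,

$$
\begin{aligned}
V_k-V_{k+1}&\ge\langle r_k-r_{k+1},\theta_k-\theta_*\rangle-\delta R_kS_k\\
&=n^{-1/2}\langle\widehat\beta^{k+1}-\widehat\beta^k,z_k-z_*\rangle-\delta R_kS_k.
\end{aligned}
$$

Insert (22) and sum over $k$. By (6), $\|z_*\|_\infty\le C\sqrt L$. By (23) and (8), the error terms then total at most $C(L^{3/2}\lambda+\delta)\le C\omega$. Writing $z_*=y+\zeta$ and using (24), we get

$$
V_K+\sum_k\eta_k\langle\psi(z_k),z_k-y\rangle\le C\Lambda\omega+n^{-1/2}\langle h_K-h_K',\zeta\rangle\le C\Lambda\omega+C\|h_K\|/H.
$$

The last inequality uses $\|\zeta\|\le C\sqrt n/H$ for $h_K$, and $\|\zeta\|_\infty\le C\sqrt L$ for $h_K'$.

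Put $\mathcal E_K=\sum_k\eta_k\mathcal D(z_k)$ and $\varrho=(\Lambda\omega+H^{-2})^{1/2}$, so that $\varrho\to0$. By (12) and (23),

$$
V_K+\mathcal E_K\le C(\varrho^2+\varrho\|h_K\|). \tag{25}
$$

STEP III. Apply Lemma 6 to (24), with $\tau\in[\varrho,1]$. Since $n^{-1/2}P\mathbf Xh_K=-Pr_K$, (23) and (25) give

$$
\|h_K\|\le C\big(V_K^{1/2}+\mathcal E_K/\tau+\tau\big)\le C_2\big\{\tau+(\varrho\|h_K\|)^{1/2}+\varrho\|h_K\|/\tau\big\}.
$$

The constant $C_2\ge1$ is nonrandom and does not depend on $\tau$ or $K$. We may therefore take $\tau=2C_2\varrho$ and absorb the last term into the left side. Together with (25), this yields

$$
\|h_K\|\le C\varrho,\qquad\mathcal E_K\le C\varrho^2\qquad\text{for all }K>k_2. \tag{26}
$$

Letting $K\to\infty$ covers the limit as well. ∎

**Proof of Theorem 2.** The upper bound is contained in Theorem 1. For the lower bound we keep the preceding notation, with sums over all $k\ge k_2$. By (26) and the additional assumption, $\mathcal E_\infty\le Ct^{-4}$.

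STEP I. Write $d(x,w)=\{\psi(x)-\psi(w)\}(x-w)$ for real $x,w$. Monotonicity of $\psi$ and its convexity on $[0,\infty)$ show that

$$
a>0\ \text{ and }\ \psi(b)\le\psi(a)/2\quad\Longrightarrow\quad a-b\ge\frac{\psi(a)}{2\psi'(a)}=\frac a{2(1+a^2)}. \tag{27}
$$

We deduce that, for all real $x$,

$$
x\psi(x)\le4w\psi(w)+20t^2d(x,w)\qquad\text{if }|w|\le t, \tag{28}
$$

$$
\psi(x)\ge\psi(w)/2-4t\,d(x,w)\qquad\text{if }1\le w\le t. \tag{29}
$$

For (28), assume by symmetry that $x>0$. If $\psi(x)\le2|\psi(w)|$, then $x\le2|w|$ and the first term suffices. Otherwise, $\psi(x)\le2\{\psi(x)-\psi(w)\}$ and $x\le10t^2(x-w)$. The latter bound is immediate for $x>2t$, and follows from (27) for $x\le2t$.

For (29), we may assume that $\psi(x)<\psi(w)/2$. Then (27) gives $w-x\ge1/(4t)$, so that $\psi(w)-\psi(x)\le4t\,d(x,w)$.

Now sum (28) with $(x,w)=(z_{kj},y_j)$ and weights $\eta_k$. By (23) and Lemma 5, $1/2\le5M\sum_k\eta_k+20t^2\mathcal E_\infty$. Since $t^2\mathcal E_\infty\to0$,

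$$
\sum_k\eta_k\ge c/(pt^3). \tag{30}
$$

STEP II. For a constant $\Gamma\ge1$, let $J=\{j:t-\Gamma/t\le|z_{*j}|\le t\}$. The normal tail bound and Markov's inequality give $|J|\le C_\Gamma n/t^2$ with high probability.

The variables $|\psi(y_j)|1\{j\in J\}$ lie in $[0,t^2q]$, and their sum has mean $\{1+o(1)\}(2/\pi)^{1/2}p\Gamma$. The derivation of (19) applies with this mean in place of $M$ and with $b=t^2q$. As $n/t^2\to\infty$, we have $\sum_{j\in J}|\psi(y_j)|\ge p\Gamma/2$ with probability tending to one.

Let $v_j=\operatorname{sign}(y_j)1\{j\in J\}$. Apply (29) with $(x,w)=(v_jz_{kj},|y_j|)$ for $j\in J$. By (24) and (30),

$$
\langle v,h_\infty\rangle\ge\sqrt n\Big(\frac{p\Gamma}4\sum_k\eta_k-4t\mathcal E_\infty\Big)-\frac{C\Lambda\omega}\lambda\ge\sqrt n\,t^{-3}(c\Gamma-C),
$$

where $c$ and $C$ do not depend on $\Gamma$. Choose $\Gamma$ so that $c\Gamma-C\ge1$. Then

$$
\|h_\infty\|\ge\sqrt n\,t^{-3}|J|^{-1/2}\ge c_\Gamma t^{-2}.
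$$

Since $t^2\sim2\log(p/n)$, the theorem follows. ∎

**Proof of Theorem 3.** By passing to subsequences, we may assume that $p/n\to\gamma\in[0,\infty]$. If $\gamma=\infty$, consistency follows from Theorem 1.

Suppose that $\gamma=0$. By (4), the smallest singular value of $n^{-1/2}\mathbf X$ is bounded away from zero with high probability. Hence $\|\widehat\beta^K-\beta_0\|^2\le Ca_K$. Lemma 2 bounds $a_K$ for $K\le k_1$. For $K>k_1$, note that $\widetilde{\mathbf X}\Delta_k=P_X(r_k-\widetilde\varepsilon)$ and that $\|P_Xr_k\|$ is nonincreasing. Thus

$$
a_K^{1/2}\le a_{k_1}^{1/2}+2\|P_X\widetilde\varepsilon\|.
$$

Consistency follows because $E\|P_X\widetilde\varepsilon\|^2=p/n\to0$.

Suppose that $0<\gamma<\infty$. By Lemma 1, $\mathbf X(\widehat\beta^\infty-\beta_0)=P_X\varepsilon$. The column space is uniformly distributed and independent of $\varepsilon$, so $\|P_X\widetilde\varepsilon\|^2\to_p\min\{\gamma,1\}$. As $\|\mathbf X\|_{\rm op}^2\le Cn$, we obtain $\|\widehat\beta^\infty-\beta_0\|\ge c$ with high probability. By Lemma 1, there are nonrandom integers $K_n\ge nB^2$ with $\Pr(\|\widehat\beta^{K_n}-\widehat\beta^\infty\|>1/n)\le1/n$. SMA is inconsistent along this sequence. ∎

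**Proof of Theorem 4.** For $K\le k_1$, use Lemma 2 and (7). For $K>k_1$, put $\mathcal S=\sum_{k_1\le k<K}R_k^2S_k$. Summing (11) and using (6) and Lemma 2, we get

$$
a_K+\mathcal S\le a_{k_1}+C\lambda\|\Delta_{k_1}-\Delta_K\|_1\le C\omega+C\lambda\|\Delta_K\|_1.
$$

Applying the Cauchy–Schwarz inequality separately on $\mathcal M_n$ and on its complement gives

$$
\|\Delta_K\|_1\le|\mathcal M_n|^{1/2}\|\Delta_K\|+\|\Delta_{k_1}\|_1+(\mathcal W\mathcal S)^{1/2}.
$$

Let $F=a_K+\mathcal S+\lambda\|\Delta_K\|_1$. By (6), $\|\Delta_K\|\le C(\sqrt F+F)$. The two displays therefore imply $F\le C\omega+C\sqrt\mu(\sqrt F+F)$. Since $\mu\to_p0$, we have $F\le C(\omega+\mu)$ with high probability, and (7) gives the stated bound. ∎
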